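# Choosing Subjects to Detect a Treatment Effect: The Minimax Radius for Every Kernel and Every Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who knows the covariates of $N$ candidates and can afford $n$ of them must decide whom to enroll. Active learning policies usually make this choice in order to estimate the conditional average treatment effect. We ask how to make it in order to learn whether any effect exists. For every kernel, pool and budget, we determine the smallest detectable effect up to logarithmic factors. It is given by a convex program in which the experimenter *maximizes* the squared covariances between enrolled subjects. A randomized policy that ignores outcomes attains it, with finite-sample type 1 error control, and outcome-adaptive policies cannot do substantially better. For general kernels, no polynomial-time policy comes close unless the randomized exponential time hypothesis fails. For Matérn kernels the policy is explicit, and $n$ chosen subjects do the work of $\sqrt{nN}$ given ones until the parametric rate is reached. Uniform sampling and deterministic outcome-blind selection rules, including ABC3, miss this gain.

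## 1 Introduction

The first question put to a randomized experiment is whether the treatment does anything. A comparison of group means cannot settle it, since a treatment may help some subjects and harm others. Tests against heterogeneous effects exist, but they need many more subjects.

Often the subjects can be chosen, because covariates are on file for far more people than can be enrolled. Cha and Lee (2025) use this freedom in ABC3, which enrolls the subject who most reduces the integrated posterior variance of a Gaussian process. They name the testing of Fisher's sharp null as a second goal, and bound a posterior version of the type 1 error. They also ask that a policy never consult outcomes, so that the assumptions of causal inference are protected.

This leaves the power of the experiment open. How small an effect can be detected with $n$ chosen subjects, whom should we choose, and what is lost by ignoring outcomes? We answer these questions for an arbitrary kernel on an arbitrary finite pool.

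- We identify the minimax detection radius over all adaptive policies, up to logarithmic factors. An outcome-blind policy with fair coin tosses attains it.
- We show that approaching this radius is computationally hard for general kernels, even within an almost polynomial factor.
- For Matérn kernels of Sobolev order $s$ in dimension $d$, we give a polynomial-time policy. It improves the classical radius $n^{-2s/(4s+d)}$ to $n^{-1/2}+(nN)^{-s/(4s+d)}$, up to a logarithm.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the policy and the general theory. Section 5 compares policies under Matérn kernels. Sections 6 and 7 give limitations and conclusions.

## 2 Related Works

Minimax testing with a given design goes back to Ingster (1993) and Ermakov (1991). Baraud (2002) and Wei and Wainwright (2020) treat general ellipsoids, and Guerre and Lavergne (2002) treat regression with unknown variances. Crump et al. (2008) test for a zero conditional treatment effect. Quadratic statistics and random-effect priors come from this literature. However, the statistician there does not select the observations.

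Work on designs for lack-of-fit tests recommends spreading the observations uniformly (Wiens 1991; Biedermann and Dette 2001). It optimizes over fixed design measures, whereas our gain comes from drawing the design at random. For estimating a Hölder function, active selection does not improve the rate (Castro, Willett and Nowak 2005).

The closest work is active property testing. Balcan et al. (2012) test unions of intervals by labeling nearby pairs, and Backurs, Blum and Gupta (2020) use local labeling to estimate the error of the best Lipschitz predictor. The idea that local sampling makes testing cheaper than learning is theirs. Balcan et al. also characterize query complexity by a testing dimension, defined through arbitrary priors and decision trees. To our knowledge, no explicit criterion was known for noisy outcomes and a general kernel, and neither was the trade-off between $n$ and $N$ in Section 5.

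We borrow three further ideas. Our thinning schedule is a form of Levin's work investment strategy (see Goldreich 2017). Pairing a semidefinite relaxation with a Gaussian prior follows Juditsky and Nemirovski (2018). Bounding an adaptive likelihood ratio from below by martingales is used by Chen et al. (2022) in quantum testing.

## 3 Problem Formulation

The pool has $N$ subjects with known covariates $x_1,\dots,x_N$. Subject $i$ has potential outcomes $Y_i^0,Y_i^1$. If it is enrolled with treatment $A_i\in\{0,1\}$, we observe $Y_i=Y_i^{A_i}$. Its conditional average treatment effect (CATE) is $\tau_i=\mathbb E[Y_i^1-Y_i^0]$. We measure the effect by
$$\|\tau\|_N^2=\frac1N\sum_{i=1}^N\tau_i^2,$$
which is the precision in estimation of heterogeneous effect (PEHE) of the estimator that reports no effect.

Let $k$ be a kernel whose Gram matrix $\mathbb K$ on the pool is nonzero. Let $\Theta\subset\mathbb R^N$ be the unit ball of its reproducing kernel Hilbert space (RKHS), restricted to the pool. If $\mathbb K=FF^T$, then $\Theta=\{F\theta:|\theta|\le1\}$. Other radii are obtained by rescaling $k$.

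**Definition 3.1.** (Null) $H_0$ contains all laws with $Y_i^1=Y_i^0$ for every $i$.

**Definition 3.2.** (Alternative) $H_1(\rho)$ contains all laws under which the subjects are independent, $\mathbb E(Y_i^a)^2\le2$ for all $i,a$, $\tau\in\Theta$, and $\|\tau\|_N\ge\rho$.

The number 2 only fixes the units. The baseline outcome need not be smooth.

A *policy* with budget $n$, where $2\le n\le N$, enrolls at most $n$ distinct subjects one at a time and gives each a treatment. It then accepts or rejects $H_0$. It may use past outcomes and independent randomness. It is *outcome-blind* if the enrolled set is drawn before any outcome is seen.

**Definition 3.3.** (Radius) A policy *succeeds at* $\rho$ if it rejects with probability at most $0.05$ throughout $H_0$ and at least $0.8$ throughout $H_1(\rho)$. Its *radius* is the infimum of such $\rho$. We write $\rho^*(n)$ for the infimum of the radii of all policies, and $\rho^{\rm blind}(n)$ for the infimum over outcome-blind policies.

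Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle W,\Sigma\rangle=\operatorname{tr}(W\Sigma)$. The constants $c,C>0$ are absolute, except in Section 5 and Appendix A.7.

## 4 Proposed Method

### 4.1 Pair Energy and Harmonic Thinning

Think of an opponent who draws the effect at random with covariance $\Sigma$. The noise variances are unknown, so the diagonal of $\Sigma$ is invisible. All evidence comes from pairs of enrolled subjects.

**Definition 4.1.** Let
$$\mathcal C(\rho)=\big\{\Sigma\in\operatorname{conv}\{\tau\tau^T:\tau\in\Theta\}:\ \operatorname{tr}\Sigma\ge N\rho^2,\ \ \Sigma_{ii}\le8\ \ \forall i\big\}.$$
The *pair energy* of a set $S$ and its minimax value are
$$e(S,\Sigma)=\Big(\sum_{i,j\in S,\ i\ne j}\Sigma_{ij}^2\Big)^{1/2},\qquad \mathcal E(n,\rho)=\min_{\Sigma\in\mathcal C(\rho)}\ \max_{|S|\le n}\ e(S,\Sigma),$$
with $\min\emptyset=\infty$. The *critical radius* is $\rho_{\mathbb K}(n)=\inf\{\rho>0:\mathcal E(n,\rho)\ge1\}$.

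The minimization is a finite-dimensional convex program. Since $\lambda^{-2}\mathcal C(\lambda\rho)\subset\mathcal C(\rho)$, we have
$$\mathcal E(n,\lambda\rho)\ge\lambda^2\mathcal E(n,\rho)\qquad\text{for }\lambda\ge1.\tag{1}$$

Our main result says that this program governs the whole design problem.

**Theorem 4.2.** *For every kernel, pool and budget,*
$$\frac{\rho_{\mathbb K}(n)}{100\sqrt{\log(10N)}}\ \le\ \rho^*(n)\ \le\ \rho^{\rm blind}(n)\ \le\ C\log n\cdot\rho_{\mathbb K}(n).$$
*If $k(x_i,x_i)\le1$ for all $i$, then also $\rho^{\rm blind}(n)\ge\rho_{\mathbb K}(n)/100$.*

Appendix A.1 gives the proof. Ignoring outcomes therefore costs only logarithms. The criterion also points the opposite way from Cohn's variance criterion, which ABC3 uses. Variance reduction avoids subjects who resemble those already enrolled, while pair energy seeks them out.

The policy comes from the dual program. Let $\mathcal W_n$ be the set of symmetric $N\times N$ matrices $W$ with zero diagonal, $\|W\|_F\le1$, and at most $n$ nonzero rows. For a distribution $\pi$ on $\mathcal W_n$, put
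$$\operatorname{val}(\pi,\rho)=\min_{\Sigma\in\mathcal C(\rho)}\mathbb E_{W\sim\pi}\langle W,\Sigma\rangle .$$
A large value makes $\tau^TW\tau$ large on average. However, the average may come from rare draws, as when only a small subgroup responds. We therefore draw many matrices and enroll a shrinking fraction of each one's subjects.

> **Algorithm 1: Harmonic Thinning**
>
> **Input:** budget $n$, distribution $\pi$, level $\alpha\in(0,1)$. Set $\ell_n=\sum_{r=1}^n1/r$ and $\kappa=4\log(2n^2/\alpha)$.
>
> 1. Independently for $r=1,\dots,n$, draw $W^{(r)}\sim\pi$. Form $T_r$ by keeping the index of each nonzero row independently with probability $f_r=1/(20r\ell_n)$.
> 2. If $|\bigcup_rT_r|>n$, accept and stop. Otherwise enroll $\bigcup_rT_r$ and assign treatments by independent fair coins. Put $Z_i=2(2A_i-1)Y_i$.
> 3. For each pair $(W,T)=(W^{(r)},T_r)$, and each nonzero row $i$ of $W$, whether or not $i\in T$, compute
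> $$Q=\sum_{j,l\in T}W_{jl}Z_jZ_l,\quad V=\sum_{j,l\in T}W_{jl}^2Z_j^2Z_l^2,\quad L_i=\sum_{j\in T}W_{ij}Z_j,\quad V_i=\sum_{j\in T}W_{ij}^2Z_j^2 .$$
> 4. Reject if, in some round, $Q>\kappa\sqrt V$ or some $|L_i|>\kappa\sqrt{V_i}$.

**Proposition 4.3.** *Let $\mathcal C(\rho)$ be nonempty.*

*(a) $\max_\pi\operatorname{val}(\pi,\rho)=\mathcal E(n,\rho)$, and a finitely supported $\pi$ attains the maximum.*

*(b) If $\operatorname{val}(\pi,\rho)\ge56000\,\kappa\ell_n$, Algorithm 1 rejects with probability at least $0.8$ throughout $H_1(\rho)$.*

See Appendix A.2. The row statistics $L_i$ cover the case in which thinning makes $Q$ too variable.

### 4.2 Theoretical Analysis

#### Type 1 Error Control

Every enrolled subject is treated with probability $1/2$, independently of the potential outcomes. Validity rests on these coins alone, and it survives repeated looks at the data.

**Theorem 4.4.** *For every $\pi$, Algorithm 1 rejects with probability at most $\alpha$ throughout $H_0$.*

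*Moreover, a staged version that is given neither $n$ nor $\rho$ has probability at most $0.05$ of ever rejecting under $H_0$. For every $j\ge1$ with $2^j\le N$, throughout $H_1(Cj\rho_{\mathbb K}(2^j))$ it rejects within $2^{j+1}$ enrollments with probability at least $0.8$.*

The argument is in Appendix A.3.

#### The Value of Random Selection

With fixed hyperparameters and tie-breaking, ABC3 enrolls a set determined by the pool. So does the maximum-variance rule of MacKay (1992). The Naive policy enrolls a uniformly random set. Pair energy describes these rules too.

**Proposition 4.5.** *In (a) and (b), equality holds up to a factor $C\sqrt{\log N}$ in either direction.*

*(a) The best radius among policies that enroll a fixed set $S$ is $\inf\{\rho:\min_{\Sigma\in\mathcal C(\rho)}e(S,\Sigma)\ge1\}$.*

*(b) The best radius among policies that enroll a uniformly random $n$-set is $\inf\{\rho:\frac nN\mathcal E(N,\rho)\ge1\}$.*

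*(c) If the permutations preserving $\mathbb K$ act transitively on the pool, then $\mathcal E(n,\rho)\le\sqrt{n/N}\,\mathcal E(N,\rho)$.*

This is proved in Appendix A.4. By (a), deterministic selection earns $\max_S\min_\Sigma e$, while randomized selection earns $\min_\Sigma\max_Se$. The benefit of randomizing is the gap between these two values. By (b) and (c), $n$ subjects chosen from a homogeneous pool are worth at most about $\sqrt{nN}$ random ones.

#### Sharpness of the Logarithm

The last inequality of Theorem 4.2 cannot be improved.

**Proposition 4.6.** *For every large $n$, there are a pool and a kernel with $k(x,x)=1$ for which $\rho^{\rm blind}(n)\ge c\log n\cdot\rho_{\mathbb K}(n)$.*

Appendix A.5 contains the example.

#### Computational Hardness

Maximizing pair energy is a densest subgraph problem. This obstacle affects every policy. Call a policy *efficient* if it is a randomized polynomial-time algorithm with rational input $(\mathbb K,n,\rho)$ and access to the digits of the observed outcomes.

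**Theorem 4.7.** *Assume the randomized exponential time hypothesis: 3-SAT on $m$ variables has no bounded-error algorithm with running time $2^{o(m)}$. Then, for some $c$ and $g(N)=N^{1/(\log\log N)^c}$:*

*(a) no randomized polynomial-time algorithm approximates $\rho^*(n)$ within a factor $g(N)$;*

*(b) no efficient policy succeeds at $\rho$ on all inputs with $\rho\ge g(N)\rho^*(n)$.*

The reduction is in Appendix A.6. For general kernels, then, even a rough calculation of the smallest detectable effect is intractable.

## 5 Comparison under Matérn Kernels

Let $x_i\in[0,1]^d$, and let $k$ be a Matérn kernel of smoothness $\nu$ with $k(x,x)=1$. Its RKHS is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm, where $s=\nu+d/2$.

**Assumption 5.1.** (Spread) For some $c_0\ge1$, every open or closed axis-parallel cube in $[0,1]^d$ of volume $u\ge N^{-3/4}$ contains between $Nu/c_0$ and $c_0Nu$ subjects.

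Large regular grids satisfy this assumption. With probability tending to one, so do independent samples from a density bounded above and below. Constants may now depend on $k$, $d$ and $c_0$.

**Theorem 5.2.** *Under Assumption 5.1, the following hold for all large $n$ and all $N\ge n$.*

*(a) $\rho_{\mathbb K}(n)\asymp n^{-1/2}+(nN)^{-s/(4s+d)}$.*

*(b) Algorithm 1 has radius at most $C\log n\cdot\rho_{\mathbb K}(n)$ for an explicit $\pi$ that can be sampled in polynomial time.*

*(c) Every policy that enrolls a fixed set, or a uniformly random set, has radius at least $c\,n^{-2s/(4s+d)}$, whatever its assignments and its test.*

The proof is in Appendix A.7. The distribution $\pi$ cuts the cube into cells of side about $\rho^{1/s}$, picks some cells at random, and concentrates on their subjects.

The second term in (a) is the classical radius at sample size $\sqrt{nN}$. Once $N\ge n^{1+d/(2s)}$, the radius is $n^{-1/2}$ up to logarithms, as it is for a constant effect. ABC3 and Naive gain nothing in rate from a larger pool.

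**Remark 5.3.** Not every kernel offers a gain. Suppose $\mathbb K$ has rank $D$, unit diagonal, and off-diagonal entries at most $\mu$ in absolute value. Taking $\Sigma=\rho^2\mathbb K$ gives $\rho_{\mathbb K}(n)^2\ge\min\{1/D,1/(n\mu)\}$. For the linear kernel on uniformly random unit vectors, $\mu\lesssim\sqrt{\log N/D}$ with high probability. The second term is then the usual $\sqrt D/n$, up to a logarithm.

## 6 Discussion & Limitation

The first display of Theorem 4.2 extends beyond one kernel. We may add up to $N^{10}$ constraints $\tau^TB\tau\le1$ with $B\succeq0$ to the alternative, and the constraints $\langle B,\Sigma\rangle\le1$ to $\mathcal C(\rho)$. The only change is a union bound with inequality (2) below. This covers Lipschitz effects on any metric space.

We have not found the exact power of $\log N$ that outcome-adaptive policies can gain. Our constants are not optimized, and we report no simulations. In practice, the largest standardized statistic can be calibrated by redrawing the coins. That exact randomization test rejects whenever Algorithm 1 does.

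Theorem 5.2(c) concerns worst-case power and does not contradict the results of Cha and Lee (2025). A clustered design leaves much of the covariate space unobserved, so it can be poor for estimation. Detection and estimation call for different subjects.

## 7 Conclusion

Pair energy determines how small a treatment effect can be detected with chosen subjects. It does so for every kernel and pool, up to logarithmic factors. Randomizing the selection can improve the radius polynomially, while adapting to outcomes gains at most logarithms. The best design is hard to find in general and explicit for Matérn kernels.

## References

- Backurs, A.; Blum, A.; Gupta, N. 2020. Active local learning. *COLT*.
- Balcan, M.-F.; Blais, E.; Blum, A.; Yang, L. 2012. Active property testing. *FOCS*.
- Baraud, Y. 2002. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
- Biedermann, S.; Dette, H. 2001. Optimal designs for testing the functional form of a regression via nonparametric estimation techniques. *Statist. Probab. Lett.* 52.
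- Calderbank, A. R.; Cameron, P. J.; Kantor, W. M.; Seidel, J. J. 1997. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75.
- Castro, R.; Willett, R.; Nowak, R. 2005. Faster rates in regression via active learning. *NeurIPS*.
- Cha, T.; Lee, D. 2025. ABC3: Active Bayesian causal inference with Cohn criteria in randomized experiments. *AAAI*. arXiv:2412.11104.
- Chen, S.; Huang, B.; Li, J.; Liu, A. 2022. Tight bounds for quantum state certification with incoherent measurements. *FOCS*.
- Crump, R.; Hotz, V. J.; Imbens, G.; Mitnik, O. 2008. Nonparametric tests for treatment effect heterogeneity. *Rev. Econ. Stat.* 90.
- Dupont, T.; Scott, R. 1980. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Ermakov, M. 1991. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.
- Goldreich, O. 2017. *Introduction to Property Testing*. Cambridge University Press.
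- Guerre, E.; Lavergne, P. 2002. Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.
- Ingster, Y. 1993. Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* 2.
- Juditsky, A.; Nemirovski, A. 2018. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.
- MacKay, D. 1992. Information-based objective functions for active data selection. *Neural Computation* 4.
- Manurangsi, P. 2017. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*.
- O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- Wei, Y.; Wainwright, M. 2020. The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. *IEEE Trans. Inf. Theory* 66.
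- Wiens, D. 1991. Designs for approximately linear regression: two optimality properties of uniform designs. *Statist. Probab. Lett.* 12.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.2

The lower bounds come from the following lemma. The *record* of a policy consists of its randomness, its choices and its observations.

**Lemma A.1.** *Let $\Sigma\in\mathcal C(\rho)$ and $t=1/(10\sqrt{\log(10N)})$. There are a law $P_0\in H_0$ and a mixture $P_1$, with weight at least $0.83$ on $H_1(t\rho/10)$, that have the following property. Suppose that either*

*(i) the policy is outcome-blind and its enrolled set satisfies $\mathbb E\,e(S,\Sigma)^2\le1$, or*

*(ii) the policy is arbitrary and $\max_{|S|\le n}e(S,\Sigma)\le1$.*

*Then its records under $P_0$ and $P_1$ are within $0.35$ in total variation, and it does not succeed at $t\rho/10$. If all $\mathbb K_{ii}\le1$, case (i) also holds with $t=1/10$.*

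*Proof.* **The two laws.** A centered Gaussian vector $g$ with $\mathbb E|g|^2=\sigma^2>0$ satisfies
$$\mathbb P(|g|^2>u)\le\sqrt2\,e^{-u/(4\sigma^2)},\qquad \mathbb P(|g|^2\le\sigma^2/100)\le\sqrt e/10<0.165.\tag{2}$$
Indeed, $|g|^2/\sigma^2$ is a convex combination of independent $\chi_1^2$ variables. Jensen's inequality gives $\mathbb Ee^{|g|^2/(4\sigma^2)}\le\sqrt2$. Also $\mathbb Ee^{-\lambda|g|^2}\le(1+2\lambda\sigma^2)^{-1/2}$, which we use with $\lambda=50/\sigma^2$. Markov's inequality gives both bounds.

Write $\Sigma=FMF^T$ with $\mathbb K=FF^T$, $M\succeq0$ and $\operatorname{tr}M\le1$. Draw $\theta\sim\mathcal N(0,t^2M)$ and put $\tau=F\theta$. By (2),
$$\mathbb P(|\theta|>1)\le\sqrt2e^{-25},\qquad\mathbb P(\|\tau\|_N<t\rho/10)<0.165,\qquad\mathbb P(|\tau_i|>2)\le\sqrt2(10N)^{-12}.$$
When all $\mathbb K_{ii}\le1$ and $t=1/10$, the third bound is not needed, because $|\theta|\le1$ implies $|\tau_i|\le1$.

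Put $B=t^2\Sigma/4$. Under $P_1$, let
$$Y_i^a=G_i+(2a-1)\tau_i/2,\qquad G_i\sim\mathcal N(0,1-B_{ii}),$$
with the $G_i$ independent of each other and of $\tau$. If $|\tau_i|\le2$, the second moments given $\tau$ are at most 2. So the mixture has weight at least $0.83$ on $H_1(t\rho/10)$. Under $P_0$, let $Y_i^0=Y_i^1$ be independent standard Gaussians.

A policy that succeeds at $t\rho/10$ accepts with probability at least $0.95$ under $P_0$ and at most $0.37$ under $P_1$. Its records then differ by at least $0.58$ in total variation. It remains to prove the bound $0.35$.

**The likelihood ratio.** Record the signed outcomes $y_i=(2A_i-1)Y_i$. Given $\tau$ and the past, $y_i$ has law $\mathcal N(\tau_i/2,1-B_{ii})$ under $P_1$, whichever treatment is used. Under $P_0$ its conditional law is $\mathcal N(0,1)$.

Let $D$ be $B$ with its diagonal set to zero. Let $D_S$ and $y$ be restricted to the enrolled set $S$. The factors describing the policy's choices cancel in the likelihood ratio $\Lambda$. After integrating out $\tau$, $\Lambda$ is the ratio of the densities of $\mathcal N(0,I+D_S)$ and $\mathcal N(0,I)$ at $y$.

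If $\|D_S\|_F\le1/2$, then $I-(I+D_S)^{-1}\succeq D_S-2D_S^2$. Also $\log\det(I+D_S)\le\operatorname{tr}D_S=0$. Hence
$$\log\Lambda\ge\tfrac12y^TD_Sy-|D_Sy|^2.\tag{3}$$
We show that $P_0(\log\Lambda\ge-0.2)\ge0.8$. This suffices, since the total variation is then $\mathbb E_0(1-\Lambda)_+\le1-0.8e^{-0.2}<0.35$. Put $\varepsilon=t^2/4\le1/400$, so that $\|D_S\|_F=\varepsilon\,e(S,\Sigma)$.

**Case (i).** Given $S$, the vector $y$ is standard Gaussian. Therefore
$$\mathbb E_0|D_Sy|^2=\mathbb E\|D_S\|_F^2\le\varepsilon^2,\qquad\mathbb E_0(\tfrac12y^TD_Sy)^2\le\varepsilon^2/2.$$
Outside an event of probability $(4+10+50)\varepsilon^2<0.2$, we have $\|D_S\|_F\le1/2$ and both terms on the right of (3) are at most $0.1$ in absolute value.

**Case (ii).** Extra observations only increase total variation, so assume that exactly $n$ subjects $i_1,\dots,i_n$ are enrolled. For every subject $i$ of the pool, define
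$$m_u(i)=\sum_{v\le u}D_{i,i_v}y_{i_v},\qquad w_u(i)=\sum_{v\le u}D_{i,i_v}^2,\qquad\gamma=\varepsilon^2/n.$$
Under $P_0$, the process $\exp(\lambda m_u(i)-\lambda^2w_u(i)/2)$ is a martingale. Averaging over $\lambda\sim\mathcal N(0,1/\gamma)$, as in Robbins (1970), gives the mean-one martingale
$$\Big(1+\frac{w_u(i)}\gamma\Big)^{-1/2}\exp\frac{m_u(i)^2}{2(\gamma+w_u(i))}.$$
By Ville's inequality, all $N$ of these martingales stay below $10N$ on an event $\mathcal G$ of probability at least $0.9$.

We have $\sum_{i\in S}w_n(i)=\|D_S\|_F^2\le\varepsilon^2$. In particular, $1+w_u(i)/\gamma\le1+n\le10N$ for $i\in S$. On $\mathcal G$, it follows that
$$\sum_{i\in S}\max_um_u(i)^2\le3\log(10N)\sum_{i\in S}(\gamma+w_n(i))\le6\varepsilon^2\log(10N)\le10^{-3}.\tag{4}$$
This bounds $|D_Sy|^2=\sum_{i\in S}m_n(i)^2$.

Next, $\frac12y^TD_Sy=\sum_um_{u-1}(i_u)\,y_{i_u}$ is a martingale. Its predictable variation is $\sum_um_{u-1}(i_u)^2$. Stop it just before this variation exceeds $10^{-3}$. The stopped sum has second moment at most $10^{-3}$, so it exceeds $0.1$ in absolute value with probability at most $0.1$. By (4), no stopping occurs on $\mathcal G$. Now (3) gives $\log\Lambda\ge-0.2$ with probability at least $0.8$. ∎

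*Proof of Theorem 4.2.* If $\rho<\rho_{\mathbb K}(n)$, some $\Sigma\in\mathcal C(\rho)$ has $\max_{|S|\le n}e(S,\Sigma)<1$. Lemma A.1 gives both lower bounds.

For the upper bound, take $\alpha=0.05$ and $\rho>(56000\kappa\ell_n)^{1/2}\rho_{\mathbb K}(n)$. The factor is $O(\log n)$. Under any law in $H_1(\rho)$ we have $\tau_i^2\le8$, and hence $\tau\tau^T\in\mathcal C(\rho)$. If $\mathcal C(\rho)$ is empty, so is $H_1(\rho)$, and always accepting succeeds. Otherwise (1) gives $\mathcal E(n,\rho)\ge56000\kappa\ell_n$. Algorithm 1 then succeeds by Proposition 4.3 and the first statement of Theorem 4.4, whose proofs do not use the present theorem. ∎

### A.2 Proof of Proposition 4.3

For the analysis, toss a coin for every subject in the pool. Under a law in $H_1(\rho)$, the $Z_i$ are independent of each other and of the selection, with $\mathbb EZ_i=\tau_i$ and $\mathbb EZ_i^2\le8$. We first study one round.

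**Lemma A.2.** *Let $W$ be symmetric with zero diagonal and $\|W\|_F\le1$. Let $T$ contain each subject independently with probability $f$, and let $\kappa\ge1$. If $f\,\tau^TW\tau\ge700\kappa$, the statistics of $(W,T)$ cause rejection with probability at least $0.9$.*

*Proof.* The variables $U_j=\mathbf 1\{j\in T\}Z_j$ are independent, with mean $f\tau_j$ and second moment at most $8f$. Let $W_i$ be row $i$ of $W$.

Suppose first that some row has $\sqrt f\,|(W\tau)_i|>26\kappa|W_i|$. We have $\mathbb EL_i=f(W\tau)_i$ and $\operatorname{Var}L_i\le\mathbb EV_i\le8f|W_i|^2$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ both $|L_i-\mathbb EL_i|$ and $\sqrt{V_i}$ are at most $13\sqrt f|W_i|$. Then
$$|L_i|>13\kappa\sqrt f|W_i|\ge\kappa\sqrt{V_i}.$$

If there is no such row, summing over rows gives $f|W\tau|^2\le676\kappa^2$. With $\bar U=U-f\tau$,
$$Q=f^2\tau^TW\tau+2f(W\tau)^T\bar U+\bar U^TW\bar U.$$
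The last two terms are centered and uncorrelated, since $W$ has zero diagonal. Therefore
$$\operatorname{Var}Q\le32f^3|W\tau|^2+128f^2\le(148\kappa f)^2,\qquad\mathbb EV\le64f^2.$$
With probability at least $0.9$, we have $|Q-\mathbb EQ|\le662\kappa f$ and $\sqrt V\le36f$. Since $\mathbb EQ\ge700\kappa f$, this gives $Q\ge38\kappa f>\kappa\sqrt V$. ∎

*Proof of Proposition 4.3.* (a) By Cauchy–Schwarz, $\max_{|S|\le n}e(S,\Sigma)=\max_{W\in\mathcal W_n}\langle W,\Sigma\rangle$. The sets $\operatorname{conv}\mathcal W_n$ and $\mathcal C(\rho)$ are compact and convex. The minimax theorem gives
$$\mathcal E(n,\rho)=\max_{\bar W\in\operatorname{conv}\mathcal W_n}\ \min_{\Sigma\in\mathcal C(\rho)}\langle\bar W,\Sigma\rangle.$$
The mean of every $\pi$ lies in this convex hull, and every point of the hull is the mean of a finitely supported $\pi$.

(b) Put $b=14000\kappa\ell_n$, and let $X=\tau^TW\tau$ with $W\sim\pi$. Since $\tau\tau^T\in\mathcal C(\rho)$, we have $\mathbb EX\ge4b$. Also $X\le8n\le bn$.

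Call round $r$ *good* if $\tau^TW^{(r)}\tau\ge rb=700\kappa/f_r$. The expected number of good rounds is
$$\sum_{r=1}^n\mathbb P(X\ge rb)=\mathbb E\lfloor X_+/b\rfloor\ge\mathbb EX/b-1\ge3.$$
The rounds are independent, so none is good with probability at most $e^{-3}<0.05$. Condition on the matrices and apply Lemma A.2 to the first good round. Its statistics fail to cause rejection with probability at most $0.1$.

Finally, $\mathbb E\sum_r|T_r|\le n\sum_rf_r=n/20$, so step 2 stops early with probability at most $0.05$. The three failure probabilities sum to at most $0.2$. ∎

### A.3 Proof of Theorem 4.4

Under $H_0$, condition on all outcomes and on the selection. Then $Z_i=2\xi_iY_i$ with independent fair signs $\xi_i$, and $V,V_i$ are constants. The statistics $Q$ and $L_i$ are polynomials of degree at most 2 in the signs, with second moments $2V$ and $V_i$.

Every such polynomial $X$ satisfies $\|X\|_p\le(p-1)\|X\|_2$ for $p\ge2$ (O'Donnell 2014, Theorem 9.21). Take $p=\kappa/4\ge2$. By Markov's inequality, each statistic crosses its threshold with probability at most $(\sqrt2/4)^p\le e^{-p}=\alpha/(2n^2)$. A statistic whose normalizer is zero vanishes and never crosses. There are at most $n+n^2\le2n^2$ statistics, which proves the first claim.

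In stage $j$, run Algorithm 1 with budget $2^j$ and level $0.05/(j(j+1))$. Use an optimal $\pi$ for $\rho_j=Cj\rho_{\mathbb K}(2^j)$, and skip the stage if $\mathcal C(\rho_j)$ is empty. A subject who is selected again keeps the coin and outcome already recorded. Each stage, viewed alone, is then distributed as Algorithm 1.

The levels sum to at most $0.05$, and the first $j$ budgets sum to less than $2^{j+1}$. In stage $j$ we have $\kappa\ell_{2^j}=O(j^2)$. For large $C$, inequality (1) and Proposition 4.3 give the stated power. ∎

### A.4 Proof of Proposition 4.5

A uniformly random $n$-set satisfies $\mathbb E\,e(S,\Sigma)^2\le(n/N)^2e([N],\Sigma)^2$, where $[N]$ is the whole pool. Both lower bounds therefore follow from Lemma A.1(i).

For the upper bound in (a), the matrices of $\mathcal W_N$ supported on $S\times S$ form a convex set. The minimax theorem gives a single such $W$ with $\tau^TW\tau\ge\min_\Sigma e(S,\Sigma)$ throughout $H_1(\rho)$. Run one round with $f=1$ and $\kappa=4\log(40N^2)$. Its level is at most $0.05$ by Appendix A.3. By Lemma A.2, it succeeds once $\min_\Sigma e(S,\Sigma)\ge700\kappa$. The scaling argument behind (1) turns this into a factor $C\sqrt{\log N}$ in the radius.

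For (b), do the same with $S=[N]$ and $f=n/(20N)$. With probability at least $0.95$ we have $|T|\le n$, and we complete $T$ at random to an $n$-set. Otherwise we enroll a fresh uniform $n$-set and accept. The enrolled set is uniform, and the power is at least $0.85$ once $f\,\mathcal E(N,\rho)\ge700\kappa$.

For (c), average a minimizer of $e([N],\cdot)$ over the permutations preserving $\mathbb K$. By convexity, the average $\Sigma$ is still a minimizer. By transitivity, each of its rows has off-diagonal sum of squares $\mathcal E(N,\rho)^2/N$. Summing over the rows in $S$ proves the claim. ∎

### A.5 Proof of Proposition 4.6

Take $m=\lfloor\sqrt n\rfloor$ strata of $n$ subjects each. Let $\mathbb K_{ij}$ be 1 within a stratum and 0 across strata. An effect in $\Theta$ takes a value $\theta_j$ on stratum $j$, with $\sum_j\theta_j^2\le1$. Every $\Sigma\in\mathcal C(\rho)$ is constant on each diagonal block, and one of these constants is at least $\rho^2$. Hence $\rho_{\mathbb K}(n)\le(n(n-1))^{-1/4}$.

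Put $\rho=\log n/(20\sqrt n)$. For each power of two $p\in[n^{-1/4},n^{-1/8}]$, draw the $\theta_j$ independently. Each equals $0$ with probability $1-p$ and is otherwise uniform on $\pm a$, where $pa^2=2\rho^2$. Let $Y_i^1=G_i+\tau_i/2$ and $Y_i^0=G_i-\tau_i/2$, with independent standard Gaussians $G_i$. Since $mp\to\infty$ and $m\rho^2\to0$, this mixture has weight $1-o(1)$ on $H_1(\rho)$. We compare it with the null law given by $\tau=0$.

Suppose an outcome-blind policy enrolls $n_j$ subjects in stratum $j$. Call the stratum *heavy* for $p$ if $n_ja^2\ge(\log n)/4$, that is, if $p\le8\rho^2n_j/\log n$. Summing a geometric series,
$$\sum_pp\cdot\#\{\text{strata heavy for }p\}\le\frac{16\rho^2n}{\log n}=\frac{\log n}{25}.$$
For large $n$ there are at least $(\log n)/8$ values of $p$. For one of them, the expected number of heavy strata with $\theta_j\ne0$ is at most $0.32$. Setting $\theta_j=0$ on heavy strata therefore changes the record by at most $0.32$ in total variation.

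After this change, condition on the selection. The second moment of the likelihood ratio of the signed outcomes is
$$\prod_{j\text{ not heavy}}\Big(1+p^2\big(\cosh(n_ja^2/4)-1\big)\Big)\le\exp\big(p\,n\rho^2\,n^{1/16}\big)\to1,$$
where we used $\cosh x-1\le xe^x$. The total variation from the null is thus at most $0.32+o(1)$. Success at $\rho$ would require at least $0.75-o(1)$. ∎

### A.6 Proof of Theorem 4.7

We use two published results.

1. (Manurangsi 2017, Theorem 1.) For some $c_1$, under the exponential time hypothesis, no polynomial-time algorithm can distinguish the following cases for a graph on $v$ vertices and an integer $q\le v$. In the YES case, the graph has a $q$-clique. In the NO case, every $q$ vertices span at most $\delta\binom q2$ edges, where $\delta=v^{-1/(\log\log v)^{c_1}}$. The same reduction excludes randomized algorithms under the randomized hypothesis.
2. (Calderbank et al. 1997.) If $m$ is a power of 4, the explicit Kerdock construction gives $m/2$ orthonormal bases of $\mathbb R^m$ with entries $\pm m^{-1/2}$. Vectors from different bases have inner product $\pm m^{-1/2}$.

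We may assume $q\ge2$ and $v$ large. Add isolated vertices so that $v$ is a power of 2, keeping the original $\delta\ge1/v$. Let $J$ be the adjacency matrix.

**The gadget.** Put $R=v^4$, and let $O$ be an orthogonal $R\times R$ matrix with entries $\pm R^{-1/2}$. Give each vertex $v$ slots: one shared with each neighbor, and the rest private. Each slot is a copy of $\mathbb R^R$. After padding with unused slots, the total dimension is $w=v^2R$.

For a vertex $a$ and $l\le R$, define a unit vector $\gamma_{a,l}\in\mathbb R^w$ supported on the slots of $a$. In a slot shared with a lower-numbered neighbor, it equals $v^{-1/2}$ times column $l$ of $O$. In every other slot of $a$, it equals $v^{-1/2}$ times column $l$ of the identity. For distinct indices,
$$|\langle\gamma_{a,l},\gamma_{a',l'}\rangle|=J_{aa'}\,v^{-3}.$$

**The pool.** We take many rotated copies of the gadget, so that no effect can avoid the cliques. Let $U$ range over the $w^2$ products of a cyclic shift of coordinates and a diagonal matrix holding a row of a $w\times w$ Hadamard matrix. The average of $UXU^T$ is $(\operatorname{tr}X/w)I$ for every $X$.

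Put $m=4w^2$ and give each $U$ its own Kerdock basis of $\mathbb R^m$. A *copy* is a pair $(U,z)$ with $z$ in the basis of $U$. Its subjects have covariates $(U\gamma_{a,l})\otimes z\in\mathbb R^D$, where $D=wm$. Averaging over copies,
$$\mathbb E_{(U,z)}\big[UXU^T\otimes zz^T\big]=\frac{\operatorname{tr}X}D\,I.\tag{5}$$

Let $\Phi$ be the covariate matrix, $\mathbb K=D\,\Phi\Phi^T$ and $n=qR$. The pool has $N=4v^{29}$ subjects, and $\mathbb K$ is rational and computable in polynomial time. By (5), $\Phi^T\Phi=(N/D)I$. So every $\Sigma\in\mathcal C(\rho)$ equals $\Phi M\Phi^T$ for some $M\succeq0$ with $\operatorname{tr}M\ge D\rho^2$. Also $\rho^2\Phi\Phi^T\in\mathcal C(\rho)$ for $\rho\le1$. Put $\rho_0=(vq)^{-1/2}$.

**YES case.** Choose a uniformly random copy and take its $qR$ subjects that belong to the clique. Let $W$ be the off-diagonal part of their matrix of inner products, divided by its Frobenius norm $v\sqrt{q(q-1)}$. By (5),
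$$\mathbb E\langle W,\Phi M\Phi^T\rangle=v\sqrt{q(q-1)}\,\frac{\operatorname{tr}M}D\ge\frac{vq\rho^2}2 .$$
Hence $\rho_{\mathbb K}(n)\le2\rho_0$.

**NO case.** Every vertex set $T$ spans at most $\delta\max(q,|T|)^2/2$ edges. This follows by enlarging $T$ if $|T|\le q$, and by averaging over its $q$-subsets otherwise.

Take any set $S$ of at most $n$ subjects. In a given copy, let $\beta_a\in[0,1]$ be the enrolled fraction of the $R$ subjects of vertex $a$, and put $q'=\sum_a\beta_a\le q$. Include each vertex in $T$ independently with probability $\beta_a$. This gives $\beta^TJ\beta\le\delta(q^2+\mathbb E|T|^2)\le3\delta q^2$. Since also $\beta^TJ\beta\le q'^2$, we have $\beta^TJ\beta\le\sqrt{3\delta}\,qq'$.

The numbers $q'$ sum to at most $q$ over the copies. Covariates in different copies have inner product at most $m^{-1/2}$ in absolute value. Therefore
$$e(S,\Phi\Phi^T)^2\le R^2v^{-6}\sqrt{3\delta}\,q^2+n^2/m\le2\sqrt\delta\,v^2q^2.$$
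Put $\rho_2=\rho_0\delta^{-1/8}/2\le1$ and $\Sigma_2=\rho_2^2\Phi\Phi^T$. Then $\max_{|S|\le n}e(S,\Sigma_2)<1$, so $\rho_{\mathbb K}(n)\ge\rho_2$.

**Conclusion.** Take $c=c_1+1$, so that $g(N)$ and $\log N$ are both $\delta^{-o(1)}$. By Theorem 4.2, $\rho^*(n)\le\rho_0\delta^{-o(1)}$ in the YES case and $\rho^*(n)\ge\rho_0\delta^{-1/8+o(1)}$ in the NO case. This proves (a).

For (b), give the policy a rational $\rho_1$ within a factor 2 of $\rho_0\delta^{-1/16}$. Simulate it under the laws $P_0,P_1$ that Lemma A.1 builds from $\Sigma_2$. These Gaussian laws can be sampled in polynomial time to the precision the policy reads.

In the YES case, $g(N)\rho^*(n)\le\rho_1\le t\rho_2/10$, so the two acceptance probabilities differ by at least $0.58$. In the NO case, they differ by at most $0.35$. A constant number of simulations distinguishes the cases with bounded error, which contradicts the first cited result. ∎

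### A.7 Proof of Theorem 5.2

Partition $[0,1]^d$ into cells of side $h$, where $1/h$ is an integer. Let $I_j$ be the subjects in cell $j$, and put $b=Nh^d$. Every $h$ below satisfies $h\gtrsim N^{-2/(4s+d)}$. Since $s>d/2$, this gives $h^d\gtrsim N^{-2/3}$. For large $n$, Assumption 5.1 therefore applies to the cells and to subcubes of any fixed relative size. In particular, $b/c_0\le|I_j|\le c_0b$, and $b$ is large.

**Lower bounds.** A small constant effect belongs to $\Theta$. Taking $\Sigma=\rho^2\mathbf 1\mathbf 1^T$ gives $\rho_{\mathbb K}(n)\ge n^{-1/2}$.

Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. Let $\psi_j$ be its rescaling to cell $j$, and let $\mathcal J$ contain at least half of the cells. For any signs, $h^s\sum_{j\in\mathcal J}\pm\psi_j$ has $H^l$ norm $O(h^{s-l})$ for each fixed integer $l\ge0$. By interpolation, its $H^s$ norm is $O(1)$. Averaging over the signs shows that, for small $c$,
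$$\Sigma=c\,h^{2s}\sum_{j\in\mathcal J}\psi_j\psi_j^T\in\mathcal C(c'h^s),$$
where $\psi_j$ is evaluated on the pool. The trace condition follows from Assumption 5.1. With $n_j=|S\cap I_j|$,
$$e(S,\Sigma)^2\le h^{4s}\sum_{j\in\mathcal J}n_j(n_j-1).\tag{6}$$

For every $S$ of size at most $n$, the sum in (6) is at most $c_0nNh^d$. Choosing $h$ to be a small multiple of $(nN)^{-1/(4s+d)}$ completes the lower bound in (a).

For a uniformly random set, the sum has mean at most $c_0n^2h^d$. For a fixed set, let $\mathcal J$ be the cells with $n_j\le2nh^d$. These are at least half of the cells, and the sum is at most $2n^2h^d$. Choosing $h$ to be a small multiple of $n^{-2/(4s+d)}$ and applying Lemma A.1(i) with $t=1/10$ proves (c).

**Upper bounds.** Let $(nN)^{-s/(4s+d)}\le\rho\le1$, and let $h$ be a small multiple of $\rho^{1/s}$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{I_j}$ onto the polynomials of degree less than $s$. Its rank is at most a constant $r_0$.

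The Bramble–Hilbert lemma states that, on the unit cube, the $H^s$ distance from a function to these polynomials is at most a constant times its $H^s$ seminorm. It also holds for fractional $s$ (Dupont and Scott 1980). By Sobolev embedding and scaling, the squared uniform approximation error on a cell is at most $Ch^{2s-d}$ times the squared seminorm on that cell. For a function in the RKHS unit ball, these squared seminorms sum to $O(1)$. Hence
$$\sum_j|(I-\Pi_j)\tau_{I_j}|^2\le CNh^{2s}\qquad\text{for }\tau\in\Theta.$$

By equivalence of norms on polynomials, each such polynomial is at least half its maximum over the cell, in absolute value, on a subcube of fixed relative size. That subcube contains at least $cb$ subjects. So the diagonal entries of $\Pi_j$, and hence all its entries, are at most $C/b$ in absolute value.

Let $P_j$ be $\Pi_j$ with its diagonal removed, viewed as an $N\times N$ matrix, and put $P=\sum_jP_j$. The last two bounds give $\tau^TP\tau\ge\frac34|\tau|^2-CNh^{2s}$ on $\Theta$. Taking convex combinations and using the choice of $h$,
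$$\langle P,\Sigma\rangle\ge N\rho^2/2\qquad\text{for all }\Sigma\in\mathcal C(\rho).\tag{7}$$

If $n\ge c_0b$, draw $q=\lfloor n/(c_0b)\rfloor$ cells uniformly without replacement. Let $W$ be $(qr_0)^{-1/2}$ times the sum of their matrices $P_j$. Then $W\in\mathcal W_n$ and $\mathbb EW=\sqrt{q/r_0}\,h^dP$.

If $n<c_0b$, draw one cell $j$ uniformly, and a uniform subset of $n'=\min(n,|I_j|)\asymp n$ of its subjects. Let $W$ be the restriction of $P_j$ to this subset, multiplied by
$$\frac{cn}b\cdot\frac{|I_j|(|I_j|-1)}{n'(n'-1)}.$$
The entrywise bound shows that $W\in\mathcal W_n$ for small $c$. Here $\mathbb EW=(cn/b)h^dP$.

In both cases, $W$ can be sampled in polynomial time, and (7) gives
$$\operatorname{val}(\pi,\rho)\gtrsim\rho^2\min\big\{n,\sqrt{nN\rho^{d/s}}\big\}.$$
Take $\rho=\lambda\big(n^{-1/2}+(nN)^{-s/(4s+d)}\big)$ with $\lambda\ge1$. The value is then at least $c\lambda^2$. A large constant $\lambda$ proves the upper bound in (a), by Proposition 4.3(a). The choice $\lambda=C\log n$ proves (b), by Proposition 4.3(b) and Theorem 4.4. ∎
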